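\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\lmax}{\mathcal{L}}
\newcommand{\EL}{\textsc{Exp3Light}}
\newcommand{\ELA}{\textsc{Exp3Light-A}}
\newtheorem{theorem}{Theorem}

\title{A Short Regret Proof for Bandits with an Unknown Bound on Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online algorithm selection calls for bandit solvers that need no prior bound
on losses. Gagliolo and Schmidhuber proposed one, \ELA, and bounded its
expected regret by applying a doubling argument to an earlier theorem on \EL.
We give a short proof from first principles, for the same algorithm and with
the same constants. The error made at a trial is charged to the growth of the
square root of the pulled arm's loss estimate. These charges telescope,
however large the estimates are and whenever the learning rate changes. The
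argument is deterministic until its last step. It also removes a logarithmic
factor from the leading term, and makes the remainder linear in the bound on
losses.
\end{abstract}

\section{Introduction}

When several algorithms are available for a stream of problem instances,
choosing among them can be viewed as a bandit problem whose losses are
runtimes. A useful bound on runtimes is rarely known beforehand. Gagliolo and
Schmidhuber \cite{GS} therefore introduced \ELA, which guesses a bound, runs
the solver \EL\ \cite{CMS,Stoltz}, and restarts it whenever the guess proves
too small. Their main result \cite[Theorem 2]{GS} bounds the expected regret
in terms of the loss of the best arm.

Their proof has three layers. A regret theorem for \EL, which has its own
doubling schedule for the learning rate, is quoted from
\cite[Theorem 5]{CMS}. This theorem is rescaled, and the result is then
applied between consecutive restarts. Most of the work lies in the quoted
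theorem. The last layer is also delicate, because it uses a bound in
expectation, stated for a fixed horizon, on an interval whose end depends on
the solver's random choices.

Here we replace the quoted theorem by an inequality for a single trial. Its
sum telescopes, so the epochs of the learning rate need not be analysed or
counted. It holds for every sequence of pulls, so the sum can be cut at a
restart without further argument. No regret bound from the literature is used.

Section~\ref{related} reviews earlier work. Section~\ref{game} defines the game
and the solver, Section~\ref{bounds} states the bounds, and
Section~\ref{conclusions} concludes. Complete proofs are in the appendix.

\section{Related work}
\label{related}

Earlier results can be sorted along three lines.

\noindent
{\bf Known vs.\ unknown range.} Restarting with a doubled bound on losses comes
from the full information algorithms of Cesa-Bianchi, Mansour and Stoltz
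\cite{CMS}, and was carried over to \EL\ in \cite{GS}. Later bandit solvers for
an unknown range \cite{HS,PA} are different algorithms, whose guarantees do not
cover \ELA.

\noindent
{\bf Plain vs.\ truncated sampling.} \textsc{Green} \cite{AAGO} and
\textsc{FPL-TrIX} \cite{Neu} obtain small-loss bounds, with a better dependence
on the number of arms, by refusing to pull arms that look poor. As Neu
\cite{Neu} explains, the point is that an arm of non-negligible probability has
a loss estimate close to the smallest one. We borrow this observation, together
with the separate treatment of the pull that takes an estimate out of range.
The closest earlier work is the analysis of \EL\ itself \cite{CMS,Stoltz},
which we know through the accounts in \cite{GS,Neu}. The form of its learning
rate suggests that it also sets aside pulls of probability below the inverse of
the horizon, and we claim no novelty for that device.

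\noindent
{\bf Fixed vs.\ adaptive learning rate.} The exponential potential, and its
monotonicity in the learning rate, are standard \cite{BC,dR}. The error
$\delta$ below is an upper bound on the mixability gap of \cite{dR}.
Telescoping square roots is familiar from Auer, Cesa-Bianchi and Gentile
\cite{ACG}. In bandit analyses this step usually relies on a bound on the
increments \cite{Neu,PL}, which the estimates of \EL\ lack. Inequality
(\ref{step}) needs no such bound, and is, to our knowledge, the new ingredient.

\section{The game and the solver}
\label{game}

There are $N\ge2$ arms and $M\ge1$ trials (with one arm the regret is zero).
At trial $i$, each arm $j$ has a loss $l_j(i)\in[0,\lmax]$. The solver, which
does not know $\lmax$, draws an arm $I(i)$ with probabilities $p_j(i)$, and
sees only the loss of that arm. Write
\[
L_E=\sum_{i=1}^M l_{I(i)}(i),\qquad
L^*=\min_j E\Big\{\sum_{i=1}^M l_j(i)\Big\}.
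\]
For losses fixed in advance, $L^*$ is the loss of the best arm, as in
\cite{GS}. The expectation in its definition lets us also allow losses that
depend on earlier pulls. Logarithms without a base are natural.

\medskip\noindent
{\bf \EL\ with horizon $n$}, for losses in $[0,1]$, keeps a vector $x$ of $N$
loss estimates, initially zero. Let
\[
c=\sqrt{2\big(\log n+(\log N)/N\big)} .
\]
A trial consists of three steps.
\begin{enumerate}
\item Set $\eta=c/2^r$, where $r\ge0$ is the least integer with
$\min_k x_k\le4^r$.
\item Pull arm $j$ with probability $p_j=e^{-\eta x_j}/\sum_k e^{-\eta x_k}$.
\item Observe its loss $l$, and add $l/p_j$ to $x_j$.
\end{enumerate}

\noindent
{\bf \ELA} begins in epoch $u=0$. In epoch $u$ it runs a fresh copy of \EL\ on
the losses divided by $2^u$, with horizon equal to the number of trials left
when the epoch begins. If it observes a loss $l>2^u$, it discards the copy and
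moves to epoch $\lceil\log_2 l\rceil$.

\medskip
These are Algorithms 2 and 3 of \cite{GS}, written with normalized estimates.

\section{Regret with an unknown bound on losses}
\label{bounds}

Throughout, let
\[
a=\sqrt{\log M+(\log N)/N},\qquad \kappa=\sqrt{2a^2+4}.
\]
We begin with a single copy of \EL. Call a pull \emph{rare} if the pulled arm
had probability at most $1/n$, where $n$ is the horizon of that copy.

\begin{theorem}
\label{one}
Consider any sequence of pulls of \EL\ with horizon $n\le M$, in which the
observed losses lie in $[0,1]$. Let $m$ be the final value of $\min_k x_k$, and
$Y$ the number of rare pulls. Then the total loss incurred is at most
\[
m+N(2\kappa+1)\sqrt m+N(\kappa+a^2/2+2)+Y .
\]
\end{theorem}

This statement involves no expectation, and assumes nothing about unobserved
losses. Adding it over the epochs gives the main result.

\begin{theorem}
\label{two}
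Let $K=\max\{0,\lceil\log_2\lmax\rceil\}$ and $S=\sum_{u=0}^K2^u$. Then \ELA\
satisfies
\begin{equation}
\label{new}
E\{L_E\}-L^*\le N(2\kappa+1)\sqrt{SL^*}+S\big[N(\kappa+a^2/2+3)+1\big].
\end{equation}
In particular, for every $\lmax>1$,
\begin{align}
E\{L_E\}-L^*\le{}&
4\sqrt{3\lceil\log_2\lmax\rceil\lmax(\log N+N\log M)NL^*}\nonumber\\
&+2\lceil\log_2\lmax\rceil\lmax\Big[\sqrt{4\lmax(\log N+N\log M)N}
\label{old}\\
&\qquad\qquad+(2N+1)\big(1+\log_4(3M+1)\big)+2\Big].\nonumber
\end{align}
\end{theorem}

Inequality (\ref{old}) is Theorem 2 of \cite{GS}. The condition $\lmax>1$ is
implicit there: at $\lmax=1$ the right side vanishes, while a single trial with
losses $(0,1)$ has expected regret $1/2$. Inequality (\ref{new}) holds for all
$\lmax>0$.

\section{Conclusions}
\label{conclusions}

The guarantee for \ELA\ follows from a one-trial inequality, a count of rare
pulls, and the Cauchy--Schwarz inequality. The direct route also gives more.
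For $\lmax\ge1$ we have $S<4\lmax$, so for $M\ge2$ the bound (\ref{new}) is
\[
O\big(N\sqrt{\lmax L^*\log M}+N\lmax\log M\big).
\]
The factors $\lceil\log_2\lmax\rceil$ and the power $\lmax^{3/2}$ in
(\ref{old}) are thus unnecessary. The same improvement holds for the algorithm
selection method \textsc{GambleTA} of \cite{GS}, whose regret against the best
time allocator is that of its bandit solver.

\begin{thebibliography}{99}
\small
\bibitem{AAGO} C.~Allenberg, P.~Auer, L.~Gy\"orfi and G.~Ottucs\'ak.
Hannan consistency in on-line learning in case of unbounded losses under
partial monitoring. \emph{ALT}, 2006.
\bibitem{ACG} P.~Auer, N.~Cesa-Bianchi and C.~Gentile.
Adaptive and self-confident on-line learning algorithms.
\emph{J. Comput. Syst. Sci.} 64, 2002.
\bibitem{BC} S.~Bubeck and N.~Cesa-Bianchi.
Regret analysis of stochastic and nonstochastic multi-armed bandit problems.
\emph{Found. Trends Mach. Learn.} 5, 2012.
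\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{COLT}, 2005.
\bibitem{dR} S.~de~Rooij, T.~van~Erven, P.~Gr\"unwald and W.~Koolen.
Follow the leader if you can, hedge if you must. \emph{JMLR} 15, 2014.
\bibitem{GS} M.~Gagliolo and J.~Schmidhuber.
Algorithm selection as a bandit problem with unbounded losses.
Report IDSIA-07-08, arXiv:0807.1494, 2008.
\bibitem{HS} H.~Hadiji and G.~Stoltz.
Adaptation to the range in $K$-armed bandits. arXiv:2006.03378, 2020.
\bibitem{Neu} G.~Neu.
First-order regret bounds for combinatorial semi-bandits. \emph{COLT}, 2015.
\bibitem{PL} R.~Pogodin and T.~Lattimore.
On first-order bounds, variance and gap-dependent bounds for adversarial
bandits. \emph{UAI}, 2019.
\bibitem{PA} S.~R.~Putta and S.~Agrawal.
Scale-free adversarial multi armed bandits. arXiv:2106.04700, 2021.
\bibitem{Stoltz} G.~Stoltz.
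\emph{Incomplete information and internal regret in prediction of individual
sequences}. PhD thesis, Universit\'e Paris-Sud, 2005.
\end{thebibliography}

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Theorem \ref{one}}

Consider the potential
\[
\Phi=-\frac1\eta\log\Big(\frac1N\sum_k e^{-\eta x_k}\Big)
\le\min_k x_k+\frac{\log N}{\eta}.
\]
It starts at zero and never decreases. Indeed, $e^{-\Phi}$ is the power mean of
order $\eta$ of the numbers $e^{-x_k}$, and neither these numbers nor $\eta$
ever increase.

\medskip\noindent
{\bf One trial.} Suppose arm $j$ is pulled with probability $p$ and has loss
$l$, so that $x_j$ grows by $d=l/p$. Let $\Delta\Phi$ be the resulting increase
of $\Phi$, at the current $\eta$. We claim that
\begin{equation}
\label{step}
l\le\Delta\Phi+\kappa\big(\sqrt{x_j+d}-\sqrt{x_j}\big).
\end{equation}
We may assume $d>0$. Put $\delta=l-p(1-e^{-\eta d})/\eta$. Then
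\[
\Delta\Phi=-\frac1\eta\log\big(1-p(1-e^{-\eta d})\big)\ge l-\delta .
\]
Since $l=pd$, and $\max\{0,z-z^2/2\}\le1-e^{-z}\le z$ for $z\ge0$, we have
\[
0\le\delta\le pd\le1,\qquad \delta\le\eta d/2 .
\]
Write $x_j=\mu+g$, with $\mu=\min_k x_k$. The rules of the solver give
$\eta^2\mu\le c^2\le2a^2$ and $p\le e^{-\eta g}\le1/(1+\eta g)$. Bounding
$\delta^2$ in turn by $\eta^2d^2/4$, by $p\eta d^2$ and by $pd$, we get
\[
\delta^2(\mu+g+d)\le d^2\Big(\frac{\eta^2\mu}{4}+p\eta g+p\Big)
\le d^2\Big(\frac{a^2}2+1\Big)=\frac{\kappa^2d^2}{4}.
\]
Hence $\delta\le\kappa d/(2\sqrt{x_j+d})\le\kappa(\sqrt{x_j+d}-\sqrt{x_j})$,
which proves (\ref{step}).

\medskip\noindent
{\bf Summing.} Let $s$ be the value of $2^r$ for the final estimates. Then
$\sqrt m\le s\le1+2\sqrt m$, and $\eta\ge c/s$ throughout. Call a pull
\emph{low} if, after the update, the estimate of the pulled arm is at most
$h=(s+c/4)^2$.

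Add (\ref{step}) over the low pulls. The terms $\Delta\Phi$ total at most the
final potential, which is at most $m+s(\log N)/c$. The square roots telescope
for each arm, and contribute at most $N\kappa\sqrt h$ in all.

Each remaining pull costs at most $1$. At most $N$ of them take an estimate
across $h$. The others start from $x_j>h$, and are rare, because
\[
p_j\le e^{-\eta(x_j-\min_k x_k)}\le e^{-(c/s)(h-s^2)}\le e^{-c^2/2}\le1/n .
\]
The total loss is therefore at most
\[
m+s(\log N)/c+N\kappa(s+c/4)+N+Y .
\]
To conclude, use $(\log N)/c\le\sqrt{(N\log N)/2}\le N/2$, then
$\kappa c\le(\kappa^2+c^2)/2\le2a^2+2$, and finally $s\le1+2\sqrt m$.\qed

\subsection{Proof of Theorem \ref{two}}

Epoch indices are strictly increasing and lie in $\{0,\dots,K\}$. A loss that
causes a move to epoch $u$ is at most $2^u$, so such losses total at most $S$.
Apply Theorem~\ref{one} to the other trials of each epoch $u$, and call its two
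quantities $m_u$ and $Y_u$ (both zero if there are no such trials).

Let $j$ attain $L^*$, and put $Z=\sum_{i:\,I(i)=j}l_j(i)/p_j(i)$. Each $m_u$ is
at most the final estimate for arm $j$ in epoch $u$, so $\sum_u2^um_u\le Z$. By
Cauchy--Schwarz, $\sum_u2^u\sqrt{m_u}\le\sqrt{SZ}$. Thus, for every sequence of
pulls,
\[
L_E\le Z+N(2\kappa+1)\sqrt{SZ}+SN(\kappa+a^2/2+2)+\sum_{u=0}^K2^uY_u+S .
\]
Now take expectations. Conditioning on the past at each trial gives
$E\{Z\}=L^*$, and so $E\{\sqrt Z\}\le\sqrt{L^*}$. An epoch that begins with
horizon $n$ has at most $n$ trials, each rare with conditional probability at
most $N/n$. Hence $E\{Y_u\}\le N$, and (\ref{new}) follows.

\medskip\noindent
{\bf The constants of (\ref{old}).} Let $\lmax>1$. Then $S\le3K\lmax$, since
$S=3$ for $K=1$, and $S<4\lmax$ in general. As $(\log N+N\log M)N=N^2a^2$, the
right side of (\ref{old}) is at least $4Na\sqrt{3K\lmax L^*}+K\lmax C$, where
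\[
C=4Na+(4N+2)\big(1+\log_4(3M+1)\big)+4 .
\]

If $a<2$, then $M\le54$. We always have $C\ge24$, and for $M\ge21$ we have
$C\ge8\sqrt3+44>54$. So $C\ge M$, and the trivial regret bound $M\lmax$
suffices.

If $a\ge2$, then $\kappa\le\sqrt3\,a$. This gives $2\kappa+1\le4a$, and
\[
3(\kappa+a^2/2+3)\le4a+6+2.85\,a^2\le4a+4\big(1+\log_4(3M+1)\big),
\]
where the last step uses $4/\log4>2.85$ and
$\log(3M)\ge a^2+\log3-1/e>a^2+0.73$. The two terms of (\ref{new}) are then at
most $4Na\sqrt{3K\lmax L^*}$ and $K\lmax C$ respectively.\qed

\end{document}
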